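# Overfitting bounded responses in high dimensions: a sharp worst-case threshold for the Pólya–Gamma Horseshoe sampler in Beta regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai (2025) pairs a concentration theorem for a tempered Horseshoe posterior in Beta regression with a Pólya–Gamma Gibbs sampler. The sampler does not target that posterior. Its invariant law is a fractional-logit quasi-posterior whose power $t$ is the fitted precision. We determine exactly how far the consistency guarantee extends to this law.

Suppose the coefficients are $s$-sparse and bounded, the covariates have bounded expected squared norm, the true linear predictor is bounded by $L$, $p\ge n$, and $s\log(ep/s)=o(n)$. Then the invariant law is uniformly consistent if and only if $t\le t^*(\phi,L)$, where $\phi$ is the true precision. The threshold is the infimum of a ratio of large-deviation rate functions and has order $1+\phi/(1+L)$.

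The true precision can exceed the threshold, for example when $\phi=10$ and the mean response is $0.1$. The variance-matching power $\phi+1$ exceeds it whenever $L>0$. For $p$ proportional to $n$, the failure extends, at proportionally larger powers, to every prior satisfying a sparse prior-mass condition. In a design with one dummy variable per observation, as $n\to\infty$ and then the mean tends to zero, the Horseshoe fit with $t>1$ becomes hard thresholding at $1/t$. For $t=\phi=10$ it reproduces about 70% of the noise variance in sample.

**Keywords:** Beta regression, Horseshoe prior, Gibbs sampler, quasi-posterior, posterior inconsistency, central condition.

## 1. Introduction

Beta regression [5] is the standard model for responses in the unit interval. Mai [11] proposed a sparse Bayesian version with two components. The first is a theorem: the fractional posterior under the Horseshoe prior [3] concentrates at the rate $s\log(p/s)/n$. The second is a Gibbs sampler based on Pólya–Gamma augmentation [16].

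These components concern different distributions. The augmentation applies to the quasi-likelihood $\{\mu^y(1-\mu)^{1-y}\}^{\phi}$ of fractional-logit regression [14], which is not the Beta likelihood. One might expect the substitution to be harmless, since the mean function is correct and the variance function is correct up to a constant. In fixed dimension, Agnoletto, Rigon and Dunson [1] show that such quasi-posteriors are consistent, and that they are calibrated when the power is the inverse dispersion. For Beta responses this power is $\phi+1$, so the sampler even looks slightly conservative. The same two-moment approach has since been used for variable selection [10].

The general tool for such pseudo-posteriors is the central condition [17]. Following Zhang [19], Grünwald and Mehta [8] prove concentration at every power strictly below one at which this condition holds. For exponential families, de Heide, Kirichenko, Mehta and Grünwald [4] show that the condition fails above the variance-matching power. They also show that it holds below that power once the model is restricted to a small neighbourhood of the truth.

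These results give sufficient conditions for concentration and do not say what the posterior does when the condition fails. Inconsistency under misspecification was proved by Grünwald and Langford [7] for a purpose-built classification model. For standard regression priors, including the Horseshoe, overfitting is demonstrated by experiment in [9, 4].

We settle the question for the sampler of [11], under the assumptions of that paper.

1. **The exact threshold.** The sampler's target is uniformly consistent precisely when the central condition holds at every admissible mean. This includes the boundary power. Above it, a one-way layout with a single nonzero coefficient forces an error of order at least $\min(1,p/n)$ whenever $p/\log n\to\infty$ (Theorems 1 and 2, Corollary 1).
2. **Other priors and response laws.** For $p$ up to a small multiple of $n$, the lower bound holds for any nondegenerate response law on $[0,1]$. It also holds for any prior that gives mass about $e^{-As\log(p/s)}$ to neighbourhoods of sparse vectors, once the power exceeds $A$ times the critical value. The Horseshoe has $A=1$ (Theorem 2).
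3. **The location of the threshold.** For Beta responses it has order $1+\phi/(1+L)$, and it can lie below $\phi$ (Theorem 3). The algorithm can therefore be inconsistent although the Beta model is correct and its precision is known.
4. **The size of the failure.** We find the exact limiting fit for small means when each observation has its own dummy variable (Theorem 4).

The upper bound strictly below the threshold is an application of the method of [19, 8]. To our knowledge, the converse, the boundary case, the evaluation of the threshold and the limiting fit are new.

Section 2 sets out the model, and Section 3 identifies the sampler's target. Section 4 states the results, Section 5 gives a numerical example, and Section 6 concludes. All proofs are in Appendix A.

## 2. Problem and Method

### 2.1 High-dimensional Beta regression

Write $\sigma(\eta)=(1+e^{-\eta})^{-1}$ and $\mu_\beta(x)=\sigma(x^\top\beta)$. We observe $n$ independent copies $(X_i,y_i)$ of $(X,y)$, where $X\in\mathbb R^p$ and

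$$
y\mid X\sim \mathrm{Beta}\big(\mu\phi,(1-\mu)\phi\big),\qquad \mu=\mu_{\beta_0}(X).
$$

The conditional variance is $\mu(1-\mu)/(\phi+1)$. We measure error by

$$
d(\beta)=\mathbb E_X\{\mu_\beta(X)-\mu_{\beta_0}(X)\}^2,\qquad
\bar d(\beta)=\mathbb E_X\min\{1,(X^\top(\beta-\beta_0))^2\}\ \ge\ d(\beta).
$$

Let $H^2$ be the squared Hellinger distance between the laws of $(X,y)$ under $\beta$ and $\beta_0$. Since $y\in[0,1]$, we have $d\le H^2$. If $X^\top\beta_0$ is bounded, then $H^2\le C\bar d$, because the Fisher information for the linear predictor is locally bounded. Our upper bounds for $\bar d$ therefore hold for $H^2$. Our lower bounds for $d$ hold for $H^2$ and, by [18], for the Rényi divergences used in [11].

### 2.2 The Horseshoe prior

Under the Horseshoe prior $\pi_{HS}$, the scales $\tau,\lambda_1,\dots,\lambda_p$ are independent standard half-Cauchy variables. Given the scales, the coefficients are independent with $\beta_j\sim\mathcal N(0,\tau^2\lambda_j^2)$. The marginal law of the first $p'$ coordinates is the Horseshoe prior on $\mathbb R^{p'}$.

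## 3. The target of the Gibbs sampler

For a prior $\pi$ and a power $t>0$, define

$$
\Pi_t(d\beta)\ \propto\ \prod_{i=1}^n\Big\{\mu_\beta(X_i)^{y_i}\big(1-\mu_\beta(X_i)\big)^{1-y_i}\Big\}^{t}\,\pi(d\beta),
\qquad
\hat\mu_t(x)=\int\mu_\beta(x)\,\Pi_t(d\beta).
$$

Let $p_t$ be the density of the Pólya–Gamma law $\mathrm{PG}(t,0)$. Theorem 1 of [16] gives

$$
\frac{e^{ty\eta}}{(1+e^\eta)^t}=2^{-t}e^{t(y-1/2)\eta}\int_0^\infty e^{-\omega\eta^2/2}p_t(\omega)\,d\omega .
$$

Augment $\Pi_t$, for $\pi=\pi_{HS}$, by this identity. The full conditionals are $\omega_i\sim\mathrm{PG}(t,X_i^\top\beta)$ and

$$
\beta\sim\mathcal N\Big(V\sum_i t(y_i-\tfrac12)X_i,\ V\Big),\qquad
V^{-1}=\sum_i\omega_iX_iX_i^\top+\operatorname{diag}(\tau^{-2}\lambda_j^{-2}),
$$

together with the scale updates of [12]. For $t=\phi$ these are Steps 1–6 in Section 3 of [11]. The transition density is positive, so the invariant law is unique, and its $\beta$-marginal is $\Pi_\phi$.

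Tempering those steps by a factor $\alpha$ gives $\Pi_{\alpha\phi}$. Running them with a fitted precision $\tilde\phi$ gives $\Pi_{\tilde\phi}$. We therefore study all powers $t$.

## 4. Theoretical results

We use the conditions of [11] on the truth and the design.

**Assumption 1.** $\|\beta_0\|_0\le s$ and $\|\beta_0\|_\infty\le C_1$, where $1\le s\le n$.

**Assumption 2.** $\mathbb E\|X\|_2^2\le C_{\rm x}$.

**Assumption 3.** $|X^\top\beta_0|\le L$ almost surely.

The constants are fixed, with $C_1\ge L$ and $C_{\rm x}\ge2$, so that an intercept plus one categorical covariate is allowed. Let $\mathcal C$ be the class of design laws and vectors $\beta_0$ satisfying these assumptions. Put

$$
\varepsilon_n=\frac sn\log\frac{e\max(p,n)}{s}.
$$

To define the threshold, let $Q$ be a nondegenerate law on $[0,1]$ with mean $\mu$, and let $\Psi(v)=\log\mathbb E_Qe^{vy}$. The central condition at power $t$ reads

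$$
\Psi(v)\le t\log\big(1-\mu+\mu e^{v/t}\big)\qquad\text{for all }v\in\mathbb R. \tag{1}
$$

Write $I_Q(x)=\sup_v\{vx-\Psi(v)\}$ and $\mathrm{kl}(x,\mu)=x\log\frac x\mu+(1-x)\log\frac{1-x}{1-\mu}$. The convex conjugate of the right side of (1) is $t\,\mathrm{kl}(\cdot,\mu)$. Hence (1) holds exactly when $t\le T(Q)$, where

$$
T(Q)=\inf_{x\in(0,1),\ x\ne\mu}\frac{I_Q(x)}{\mathrm{kl}(x,\mu)}. \tag{2}
$$

For the Beta law with mean $\mu$ and precision $\phi$ we write $T(\mu,\phi)$, and we set

$$
t^*=t^*(\phi,L)=\inf_{|\eta|\le L}T(\sigma(\eta),\phi).
$$

**Theorem 1.** *Let $\pi=\pi_{HS}$, and let the Beta model and Assumptions 1–3 hold. Then*

$$
\mathbb E\int\bar d(\beta)\,\Pi_t(d\beta)\le
\begin{cases}K\varepsilon_n,&0<t<t^*,\\ K\sqrt{\varepsilon_n},&t=t^*,\end{cases}
$$

*where $K$ depends only on $t,\phi,L,C_1,C_{\rm x}$.*

For the converse we need only one property of the priors $\pi_p$ on $\mathbb R^p$.

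**Assumption 4 (prior mass with exponent $A>0$).** For all $R>0$ and $\gamma\in(0,1)$ there is $w_0>0$ such that, for each $w\in(0,w_0)$ and all sufficiently large $p$,

$$
\pi_p\Big(|\beta_1-\bar\beta_1|\le\delta,\ \|\beta-\bar\beta\|_\infty\le1,\ \|\beta-\bar\beta\|_1\le\gamma wp\Big)\ \ge\ \delta\,e^{-(A+\gamma)\,wp\log(1/w)}
$$

whenever $0<\delta\le1$, $\|\bar\beta\|_0\le wp$ and $\|\bar\beta\|_\infty\le R$.

With $s=wp$, this is a form of the usual bound $e^{-As\log(p/s)}$ from which sparse rates are derived. The first coordinate is singled out because it will be the intercept. Lemma 3 shows that the Horseshoe satisfies Assumption 4 with $A=1$.

Our example is a one-way layout. For $k>0$ and $p\le n/(2k)$, let

$$
X=e_1+e_j\ \text{ with probability } k/n\quad(j=2,\dots,p),\qquad X=e_1\ \text{ otherwise}, \tag{3}
$$

where $e_j$ is the $j$th unit vector. The response is independent of $X$, so only the intercept is needed.

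**Theorem 2.** *Let $Q$ be any nondegenerate law on $[0,1]$, with mean $\mu_0=\sigma(\eta_0)$. Let the priors satisfy Assumption 4, and fix $t_0>A\,T(Q)$. There are constants $k,c>0$ with the following property.*

*Suppose that $p/\log n\to\infty$ and $p\le n/(2k)$. Let $X$ follow (3) and let $y\sim Q$ independently, so that $\beta_0=\eta_0e_1$. Then, with probability tending to one, simultaneously for all $t\ge t_0$,*

$$
\Pi_t\{d(\beta)\le cp/n\}\le e^{-cp}
\qquad\text{and}\qquad
\mathbb E_X\{\hat\mu_t(X)-\mu_0\}^2\ge cp/n .
$$

Thus the error is at least of the order of an unstructured problem with $p$ parameters. Because the statement is simultaneous in $t$, it also covers any data-driven power that exceeds $t_0$ with probability tending to one.

**Corollary 1.** *Let $\pi=\pi_{HS}$ in the Beta model, and fix $t>0$. If $t>t^*$ and $p/\log n\to\infty$, then for some $c>0$ and all large $n$,*

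$$
\sup_{\mathcal C}\ \mathbb E\int d(\beta)\,\Pi_t(d\beta)\ge c\min(1,p/n).
$$

*If $p\ge n$ and $\varepsilon_n\to0$, this supremum tends to zero if and only if $t\le t^*$.*

We next locate the threshold.

**Theorem 3.** *Let $\phi>0$ and $\mu=\sigma(\eta)$.*

*(i) We have $1+\phi/(1+|\eta|)\le T(\mu,\phi)\le\phi+1$. The second inequality is strict unless $\mu=1/2$.*

*(ii) For an absolute constant $C$,*

$$
1+\frac{\phi}{1+L}\ \le\ t^*(\phi,L)\ \le\ C\Big(1+\frac{\phi}{1+L}\Big).
$$

*(iii) For fixed $\phi$, $T(\mu,\phi)\to1$ as $\mu\to0$ or $\mu\to1$. For fixed $\mu\ne1/2$,*

$$
\lim_{\phi\to\infty}\frac{T(\mu,\phi)}{\phi}=\inf_{x\ne\mu}\frac{\mathrm{kl}(\mu,x)}{\mathrm{kl}(x,\mu)}<1 .
$$

The last formula explains the failure. For large $\phi$, the probability that $k$ Beta responses average about $x$ decays like $e^{-k\phi\,\mathrm{kl}(\mu,x)}$. The sampler rewards fitting such a group by the factor $e^{k\phi\,\mathrm{kl}(x,\mu)}$, with the arguments reversed. Where the second divergence is larger, noise is treated as signal.

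The theorems have the following consequences. The first three concern the Horseshoe with $p\ge n$ and $\varepsilon_n\to0$.

- A power $t$ gives uniform consistency for every $L$ if and only if $t\le1$, however large the true precision is.
- For every $L>0$, the published choice $t=\phi$ fails once $\phi$ is large enough.
- The variance-matching choice $t=\phi+1$ fails for every $\phi>0$ and $L>0$.
- Any prior satisfying Assumption 4 fails at the true precision if $\phi>A$, the mean is small enough, and $p=\lfloor n/(2k)\rfloor$.

The constant $c$ in Theorem 2 may be small. Our last result shows that the error can be a large share of the noise variance.

**Theorem 4.** *Let $\pi=\pi_{HS}$, and fix $\phi>0$ and $t>1$. Let $X=e_1+e_J$, with $J$ uniform on $\{2,\dots,p\}$ and $p/n^2\to\infty$. Let $y\sim\mathrm{Beta}(\mu\phi,(1-\mu)\phi)$ independently of $X$. For every $\epsilon>0$ and every sufficiently small fixed $\mu>0$, with probability tending to one as $n\to\infty$,*

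$$
\sum_{i=1}^n\Big(\hat\mu_t(X_i)-y_i\mathbf 1\{y_i>1/t\}\Big)^2\le\epsilon\,n\mu
$$

*and*

$$
\left|\frac{\sum_i(\hat\mu_t(X_i)-\mu)^2}{\sum_i(y_i-\mu)^2}-\Big(1-\frac1t\Big)^{\phi}\Big(1+\frac\phi t\Big)\right|\le\epsilon .
$$

The ratio in the second display equals zero for the true mean and one for an estimator that interpolates the data.

## 5. A numerical example

The simulations in [11] use $\phi=10$. At mean $0.1$ the response is $\mathrm{Beta}(1,9)$, and

$$
\mathbb Ee^{20y}=\frac{9!\,e^{20}}{20^9}\,\mathbb P\{\mathrm{Poisson}(20)\ge9\}>340,
\qquad
\big(0.9+0.1e^{20/9}\big)^9<223 .
$$

So (1) fails at $t=9$, $v=20$, and $t^*(10,L)<9$ for every $L\ge\log9\approx2.2$. Both $t=10$ and its tempered version $t=9.9$, with the value $\alpha=0.99$ of [11], exceed the threshold.

Estimating $\phi$ from the responses alone, as suggested in [11], does not help. In design (3) the maximum likelihood estimate converges to $10$, so Theorem 2 applies to it. The fitted values $15$ and $20$ examined there exceed the threshold even when $\beta_0=0$.

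For $t=\phi=10$, the limit in Theorem 4 is $2(0.9)^{10}\approx0.697$.

## 6. Discussion and Conclusion

The consistency guarantee of [11] extends to its sampler up to the power $t^*(\phi,L)$ and no further. This does not contradict the concentration theorem of [11], which concerns the Beta likelihood. It also shows that a correct mean and variance do not suffice for a Horseshoe quasi-posterior in high dimensions.

There is a simple repair: replace $\phi$ in the sampler by $1+\phi/(1+L)$. This gives consistency when $\varepsilon_n\to0$, and any smaller fixed power gives the rate $\varepsilon_n$. By Theorem 3, no uniformly consistent power is larger by more than an absolute factor.

Our lower bounds are worst-case statements and use categorical covariates with many rare levels. We make no claim about the Gaussian designs simulated in [11]. We also do not claim that the rate $\sqrt{\varepsilon_n}$ at $t=t^*$ is sharp.

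## Appendix A. Proofs

### A.1 Notation and lemmas

For $\mu=\sigma(\eta)$ and $m=\sigma(\eta+u)$, put

$$
\ell_\mu(y,u)=yu-\log(1-\mu+\mu e^u)=y\log\frac m\mu+(1-y)\log\frac{1-m}{1-\mu}.
$$

From $\partial_u\ell_\mu=y-m$, $0\le\sigma'\le1/4$ and $\log x\le x-1$, we get

$$
|\partial_u\ell_\mu|\le1,\qquad
(y-\mu)u-\frac{u^2}8\le\ell_\mu\le(y-\mu)u,\qquad
\ell_\mu\le\frac{(y-\mu)(m-\mu)}{\mu(1-\mu)}. \tag{4}
$$

Condition (1) says that $\mathbb E_Qe^{t\ell_\mu(y,u)}\le1$ for all $u$. Define

$$
\ell_n(\beta)=\sum_i\ell_{\mu_{\beta_0}(X_i)}\big(y_i,X_i^\top(\beta-\beta_0)\big),\qquad Z_t=\int e^{t\ell_n}\,d\pi ,
$$

so that $d\Pi_t=Z_t^{-1}e^{t\ell_n}d\pi$. Let $h_\tau$ be the Horseshoe density of one coefficient given $\tau$. The following lemmas are proved in A.6.

**Lemma 1.** *The density $h_\tau$ is even. On $(0,\infty)$, $h_\tau(u)$ decreases and $u^2h_\tau(u)$ increases. Moreover,*

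$$
\frac{\tau}{4(u^2+2\tau^2)}\le h_\tau(u)\le\frac{\tau}{2u^2}.
$$

*In particular, for $\tau\le1/2$, $\int_{-1}^1h_\tau\ge1-\tau\ge e^{-2\tau}$ and $\int_{-1}^1u^2h_\tau(u)\,du\le\tau$.*

**Lemma 2.** *Under Assumption 1 there is a probability measure $\rho$ such that $KL(\rho,\pi_{HS})\le Cn\varepsilon_n$ and*

$$
\int(x^\top(\beta-\beta_0))^2\rho(d\beta)\le\frac sn\|x\|_2^2\qquad\text{for all }x .
$$

*The constant $C$ depends only on $C_1$.*

**Lemma 3.** *The Horseshoe prior satisfies Assumption 4 with $A=1$.*

**Lemma 4.** *For $\eta\in\mathbb R$ and $u>0$, we have $\sigma(\eta+u)-\sigma(\eta)\ge u\,\sigma'(\eta+u)/(1+|\eta|)$.*

### A.2 Proof of Theorem 1

We start from the information inequality of [19] (see also [2]), with an added centred statistic. By Jensen's inequality, $-\log Z_t\le-t\int\ell_n\,d\rho+KL(\rho,\pi_{HS})$. Lemma 2 and (4) then give

$$
-\mathbb E\log Z_t\le tC_{\rm x}s/8+Cn\varepsilon_n\le C'n\varepsilon_n .
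$$

Let $g(X,y)$ be bounded and centred, and let $\lambda\in[0,1]$. With $\mu=\mu_{\beta_0}(X)$ and $u=X^\top(\beta-\beta_0)$, set $M_\lambda(\beta)=\mathbb E\,e^{t\ell_\mu(y,u)-\lambda g}$. Fubini's theorem gives

$$
\mathbb E\Big[Z_t\,e^{-\lambda\sum_ig(X_i,y_i)}\int M_\lambda^{-n}\,d\Pi_t\Big]=1 .
$$

Apply Jensen's inequality twice and use $-\log M\ge1-M$. This yields

$$
\mathbb E\int(1-M_\lambda)\,d\Pi_t\le C'\varepsilon_n. \tag{5}
$$

We now bound $1-M_\lambda$ from below conditionally on $X$. Write $\mathbb E_\mu$ for expectation under the Beta law with mean $\mu$. All constants are uniform over $\mu\in[\sigma(-L),\sigma(L)]$.

*The case $t<t^*$.* Take $\lambda=0$, $r=t/t^*$ and $W=e^{t^*\ell_\mu(y,u)}$, so that $\mathbb E_\mu W\le1$. The function $f(w)=1+r(w-1)-w^r$ is nonnegative, and $f(w)\ge r(1-r)(1-w)^2/2$ for $w\le1$. Also $1-\mathbb E_\mu W^r\ge\mathbb E_\mu f(W)$.

Let $a_0=\sigma(-L)/2$. By (4), $W\le e^{-t^*a_0|u|}$ on $\{y\le a_0\}$ if $u\ge0$, and on $\{y\ge1-a_0\}$ if $u<0$. Both events have probability bounded away from zero. Hence $1-\mathbb E_\mu e^{t\ell_\mu}\ge c\min(1,u^2)$, and (5) gives the claim.

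*The case $t=t^*$.* Let $f_\mu$ be the Beta density, with parameters $a=\mu\phi$ and $b=(1-\mu)\phi$. Take for $g$ the second Jacobi polynomial in Rodrigues' form:

$$
g=\frac{\{y^2(1-y)^2f_\mu(y)\}''}{f_\mu(y)}=a(a+1)(1-y)^2-2(a+1)(b+1)y(1-y)+b(b+1)y^2 .
$$

Integrate by parts twice. The boundary terms vanish because $a,b>0$. We obtain $\mathbb E_\mu g=0$ and

$$
\mathbb E_\mu\big[g\,e^{t\ell_\mu}\big]=t^2u^2\,\mathbb E_\mu\big[y^2(1-y)^2e^{t\ell_\mu}\big]\ge cu^2e^{-t|u|}.
$$

Next, $\ell_\mu\le-|u|\min(y,1-y)-\log\sigma(-L)$. By Dini's theorem, $\mathbb E_\mu e^{-t|u|\min(y,1-y)}\to0$ uniformly in $\mu$ as $|u|\to\infty$. So there is $U$ with $\mathbb E_\mu e^{t\ell_\mu}\le1/2$ for $|u|\ge U$. For every $u$ this expectation is at most one. Since $e^{-\lambda g}\le1-\lambda g+C\lambda^2$,

$$
1-\mathbb E_\mu e^{t\ell_\mu-\lambda g}\ \ge\ \big(1-\mathbb E_\mu e^{t\ell_\mu}\big)+c\lambda u^2e^{-t|u|}-C\lambda^2\ \ge\ c'\lambda\min(1,u^2)-C\lambda^2 .
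$$

By (5), $c'\lambda\,\mathbb E\int\bar d\,d\Pi_t\le C'\varepsilon_n+C\lambda^2$. Take $\lambda=\sqrt{\varepsilon_n}$ if $\varepsilon_n\le1$. Otherwise the claim follows from $\bar d\le1$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Write $\ell=\ell_{\mu_0}$.

*Step 1: choice of constants.* Fix $T(Q)<\theta'<\theta<t_0/A$. There is $u$ with $M:=\mathbb E_Qe^{\theta'\ell(y,u)}>1$. Put $\nu=(M-1)/(2\theta')$ and $R=\max(|u|,|\eta_0|)$. Choose $\gamma\in(0,1)$ so small that

$$
\Delta:=t_0\{1-\gamma(2/\nu+\theta+1)\}-(A+\gamma)\theta>0 .
$$

Let $S$ be a sum of a $\mathrm{Poisson}(k)$ number of independent copies of $\ell(y,u)$. Then $\mathbb Ee^{\theta'S}=e^{k(M-1)}$. For every large $k$ there is $z\ge\nu k$ such that

$$
\mathbb P(S>z)\ge2e^{-\theta z}.
$$

Indeed, if there were no such $z$, integrating the tail would give

$$
e^{k(M-1)}\le e^{k(M-1)/2}+\frac{2\theta'}{\theta-\theta'},
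$$

which is false for large $k$. Fix $k$ so large that $z\ge1/\gamma$ and $w:=e^{-\theta z}<w_0(R,\gamma)$.

*Step 2: a likely event.* For $j\ge2$, let $N_j$ be the number of observations with $X_i=e_1+e_j$, and let $S_j$ be the sum of $\ell(y_i,u)$ over them. The pairs $(N_j,S_j)$ are exchangeable.

Any two of the counts converge in total variation to independent $\mathrm{Poisson}(k)$ variables, and each exponential moment of a count stays bounded. Chebyshev's inequality therefore gives, in probability,

$$
\frac1p\sum_j\mathbf 1\{S_j>z\}\to\mathbb P(S>z)\ge2w,\qquad \frac1p\sum_je^{N_j}\to e^{k(e-1)} .
$$

The sum of $y_i-\mu_0$ over $\{i:X_i=e_1\}$ is centred with variance at most $n$. So, with probability tending to one,

$$
\#\{j:S_j>z\}\ge wp,\qquad \sum_je^{N_j}\le pe^{2k},\qquad \Big|\sum_{i:X_i=e_1}(y_i-\mu_0)\Big|\le\sqrt{np}. \tag{6}
$$

The rest of the argument is deterministic on this event.

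*Step 3: the normalising constant is exponentially large.* Choose a set $J$ of $\lfloor wp\rfloor-1$ levels with $S_j>z$. Put $\bar\beta=\eta_0e_1+u\sum_{j\in J}e_j$. Then $\|\bar\beta\|_0\le wp$ and $\ell_n(\bar\beta)\ge z(wp-2)$.

Let $\beta$ lie in the neighbourhood of $\bar\beta$ from Assumption 4, with $\delta=1/n$. Put $r=2k+\theta z\le(2/\nu+\theta)z$. Using (4), (6) and $N_j\le r+e^{N_j-r}$,

$$
\begin{aligned}
|\ell_n(\beta)-\ell_n(\bar\beta)|
&\le1+\sum_{j\ge2}N_j|\beta_j-\bar\beta_j|\\
&\le1+r\gamma wp+wp\ \le\ 1+\gamma(2/\nu+\theta+1)\,zwp .
\end{aligned}
$$

The neighbourhood has prior mass at least $n^{-1}e^{-(A+\gamma)\theta zwp}$. Therefore

$$
\log Z_{t_0}\ge\Delta\,zwp-\log n-t_0(2z+1).
$$

By Jensen's inequality, $t^{-1}\log Z_t$ is nondecreasing in $t$. Since $p/\log n\to\infty$, there is $c_1>0$ such that, for large $n$,

$$
t^{-1}\log Z_t\ge c_1p\qquad\text{for all }t\ge t_0. \tag{7}
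$$

*Step 4: functions near the truth cannot gain this much.* For a function $m$ on the design points, put

$$
G(m)=\sum_i\frac{(y_i-\mu_0)(m(X_i)-\mu_0)}{\mu_0(1-\mu_0)},\qquad D(m)=\mathbb E_X(m(X)-\mu_0)^2 .
$$

Since $\mathbb P(X=e_1)\ge1/2$, we have $(m(e_1)-\mu_0)^2\le2D(m)$. Also $\sum_{j\ge2}(m(e_1+e_j)-\mu_0)^2\le nD(m)/k$. By (6), the inequality $N_j^2\le e^{N_j}$ and Cauchy–Schwarz,

$$
G(m)\le C_2\sqrt{np\,D(m)},\qquad C_2=\frac{\sqrt2+e^k/\sqrt k}{\mu_0(1-\mu_0)} .
$$

By (4), $\ell_n(\beta)\le G(\mu_\beta)$. Let $c=\min\{c_1^2/(4C_2^2),\,t_0c_1/2\}$. If $d(\beta)\le cp/n$, then $\ell_n(\beta)\le c_1p/2$. So (7) gives

$$
\Pi_t\{d\le cp/n\}\le e^{-tc_1p/2}\le e^{-cp}.
$$

Finally, $G$ is affine, and $0\le KL(\Pi_t,\pi)=t\int\ell_n\,d\Pi_t-\log Z_t$. Hence

$$
G(\hat\mu_t)\ge\int\ell_n\,d\Pi_t\ge t^{-1}\log Z_t\ge c_1p,
$$

which gives $D(\hat\mu_t)\ge cp/n$. ∎

*Proof of Corollary 1.* If $t>t^*$, choose $|\eta_0|\le L$ with $T(\sigma(\eta_0),\phi)<t$. By Lemma 3, Theorem 2 applies with $t_0=t$ in dimension $p'=\min\{p,\lfloor n/(2k)\rfloor\}$. Set the other $p-p'$ covariates to zero. This does not change the law of the first $p'$ coefficients under $\Pi_t$. The instance belongs to $\mathcal C$, which proves the lower bound. Theorem 1 gives the other direction. ∎

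The zero covariates are only a convenience. They can be replaced by further levels of total probability $n^{-2}$, taken from the baseline level, which makes $\mathbb EXX^\top$ nonsingular. This changes the sample with probability at most $1/n$ and changes $d$ by at most $n^{-2}$.

### A.4 Proof of Theorem 3

*Lower bound in (i).* We compare solutions of differential equations, an approach that Marchal and Arbel [13] used for sub-Gaussian bounds on the Beta law. Integration by parts gives $\phi\,\mathbb E[(y-\mu)e^{vy}]=v\,\mathbb E[y(1-y)e^{vy}]$. Hence $m=\Psi'$ satisfies

$$
m'=m(1-m)-\phi(m-\mu)/v\qquad(v>0).
$$

Let $t=1+\phi/(1+|\eta|)$ and $r(v)=\sigma(\eta+v/t)$. Lemma 4 with $u=v/t$ gives $\phi(r-\mu)/v\ge(1-1/t)\,r(1-r)$. Thus

$$
r'=r(1-r)/t\ \ge\ r(1-r)-\phi(r-\mu)/v .
$$

It follows that $(m-r)'\le(1-m-r-\phi/v)(m-r)$. So the function

$$
v^\phi\exp\Big\{-\int_0^v(1-m-r)\Big\}\,\{m(v)-r(v)\}
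$$

is nonincreasing. It vanishes at zero, so $m\le r$. Integrating gives (1) for $v\ge0$. The same argument applied to $1-y$ covers $v\le0$.

*Upper bound in (i).* The left side of (1) minus the right side equals

$$
\frac{\mu(1-\mu)}2\Big(\frac1{\phi+1}-\frac1t\Big)v^2+\frac{\mu(1-\mu)(1-2\mu)}6\Big(\frac2{(\phi+1)(\phi+2)}-\frac1{t^2}\Big)v^3+O(v^4).
$$

So (1) fails for $t>\phi+1$. If $t=\phi+1$ and $\mu\ne1/2$, the quadratic term vanishes and the cubic term does not. Then (1) fails again, and $T(\mu,\phi)<\phi+1$.

*Parts (ii) and (iii).* For the Beta law we use

$$
\phi\,\mathrm{kl}(\mu,x)\ \le\ I_Q(x)\ \le\ \phi\,\mathrm{kl}(\mu,x)+\log\frac{\phi+1}{\mu(1-\mu)} . \tag{8}
$$

The first inequality is due to Perrault et al. [15, Theorem 3.3 and Remark 3.4]. The corresponding large-deviation principle is in [6].

For the second, by symmetry let $x>\mu$, and put $a=\mu\phi$, $b=(1-\mu)\phi$. On $[x,1]$ we have $y^{a-1}\ge x^a$. Also $\mathrm B(a+1,b+1)\le\max_yy^a(1-y)^b=\mu^a(1-\mu)^b$. With Chernoff's inequality,

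$$
e^{-I_Q(x)}\ge\mathbb P(y\ge x)\ge\frac{x^a(1-x)^b}{b\,\mathrm B(a,b)}=\frac{\mu\,x^a(1-x)^b}{(\phi+1)\,\mathrm B(a+1,b+1)}\ge\frac{\mu}{\phi+1}e^{-\phi\,\mathrm{kl}(\mu,x)} .
$$

This proves (8).

The lower bound in (ii) follows from (i), and so does the upper bound when $L\le1$. For $L>1$, take $\mu=\sigma(-L)$ and $x=1/2$ in (2) and (8):

$$
t^*\le\frac{\phi\log2+\log(\phi+1)+L+\log4}{\log\cosh(L/2)}\le C\Big(1+\frac\phi{1+L}\Big).
$$

For (iii), fix $x$ and $\phi$ and let $\mu\to0$. Then $\mathrm{kl}(x,\mu)=x\log(1/\mu)+O(1)$ and $\mathrm{kl}(\mu,x)=O(1)$. So $\limsup T(\mu,\phi)\le1/x$. Let $x\to1$ and use $T\ge1$. The case $\mu\to1$ is symmetric.

The limit as $\phi\to\infty$ follows directly from (2) and (8). It is less than one because, with $\zeta=1-2\mu\ne0$,

$$
\mathrm{kl}(\mu,\tfrac12)=\sum_{j\ge1}\frac{\zeta^{2j}}{2j(2j-1)}<\sum_{j\ge1}\frac{\zeta^{2j}}{2j}=\mathrm{kl}(\tfrac12,\mu).\qquad∎
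$$

### A.5 Proof of Theorem 4

Put $\Lambda=\log(1/\mu)$, $\Lambda'=\Lambda-2\log\Lambda$ and $\chi(y)=\min(ty,1)$. Constants depend only on $t$ and $\phi$. The symbol $o(\cdot)$ refers to $\mu\to0$ and is uniform in $n$.

With probability tending to one, the $n$ observed levels are distinct and $\sum_iy_i\le2n\mu$. We work on this event. In particular, $\sum_i\chi(y_i)\le2tn\mu$.

Given $\xi=(\tau,\beta_1)$, the predictors $X_i^\top\beta$ are a priori independent with density $h_\tau(\cdot-\beta_1)$. Define

$$
F_y(\eta)=\sigma(\eta)^{ty}(1-\sigma(\eta))^{t(1-y)},
$$

$$
m_\xi(y)=\int F_y(\eta)\,h_\tau(\eta-\beta_1)\,d\eta,\qquad q_\xi=\int\sigma(\eta)\,h_\tau(\eta-\beta_1)\,d\eta .
$$

Under $\Pi_t$, the density of $\xi$ relative to its prior is $\bar Z^{-1}\prod_im_\xi(y_i)$, where $\bar Z$ is the normalising constant. Given $\xi$, the $i$th predictor has density proportional to $F_{y_i}\,h_\tau(\cdot-\beta_1)$. Let $\bar\mu_\xi(y_i)$ be the mean of $\sigma(\eta)$ under this density. Then $\hat\mu_t(X_i)$ is the posterior average of $\bar\mu_\xi(y_i)$.

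*Step 1: a lower bound for $\bar Z$.* Let $\tau\in[\mu,2\mu]$ and $\beta_1\in[-\Lambda-1,-\Lambda]$. We apply Lemma 1 in two cases.

- If $y\le1/t$, restrict the integral to $|\eta-\beta_1|\le1$. This gives $\log m_\xi(y)\ge-ty(\Lambda+2)-C\mu$.
- If $y>1/t$, restrict it to $|\eta|\le1$. This gives $m_\xi(y)\ge c\mu/\Lambda^2$.

In both cases $\log m_\xi(y)\ge-\Lambda\chi(y)-C(\mu+y\log\Lambda)$. This set of $\xi$ has positive prior mass that does not depend on $n$. So, for small $\mu$ and large $n$,

$$
\log\bar Z\ \ge\ -\Lambda'\sum_i\chi(y_i)-C_3n\mu\log\Lambda\ \ge\ -3tn\mu\Lambda . \tag{9}
$$

*Step 2: where $\xi$ concentrates.* For $y\le1/2$ we have $F_y\le(1-\sigma)^{1/2}\le1-\sigma/2$, so $m_\xi(y)\le e^{-q_\xi/2}$. At least half of the responses are of this kind, and always $m_\xi\le1$. Thus $\prod_im_\xi(y_i)\le e^{-nq_\xi/4}$. By (9), the posterior probability that $q_\xi>\mu\Lambda^2=e^{-\Lambda'}$ tends to zero as $n\to\infty$.

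Since $F_y\le\sigma^{\chi(y)}$, Jensen's inequality gives $m_\xi(y)\le q_\xi^{\chi(y)}$. So, whenever $q_\xi\le e^{-\Lambda'}$,

$$
D_i(\xi):=-\log m_\xi(y_i)-\Lambda'\chi(y_i)\ge0 .
$$

By (9), the posterior density of $\xi$ relative to its prior is at most $\exp\{C_3n\mu\log\Lambda-\sum_iD_i(\xi)\}$. Hence the set

$$
\Xi=\Big\{\xi:\ q_\xi\le e^{-\Lambda'},\ \sum_iD_i(\xi)\le2C_3n\mu\log\Lambda\Big\}
$$

has posterior probability tending to one. For $\xi\in\Xi$, all but $o(1)\,n\mu$ indices satisfy $D_i(\xi)\le\sqrt\Lambda$. Call these indices regular. For a regular index,

$$
\frac{q_\xi}{m_\xi(y_i)}\le\exp\big\{-\Lambda'(1-\chi(y_i))+\sqrt\Lambda\big\}. \tag{10}
$$

*Step 3: the fit at regular indices.* Fix a small $\delta>0$ and let $\xi\in\Xi$. Since $F_y\le1$, the left side of (10) is an upper bound for $\bar\mu_\xi(y_i)$.

If $y_i\le1/(4t)$, then (10) gives $\bar\mu_\xi(y_i)^2=o(\mu)$. If $1/(4t)<y_i\le1/t-\delta$, it gives $\bar\mu_\xi(y_i)=o(1)$.

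Now let $1/t+\delta\le y_i\le1-\delta$. For $\eta<-\Lambda^{2/3}$ we have $F_{y_i}(\eta)\le\sigma(\eta)e^{-t\delta\Lambda^{2/3}}$. By (10), this half-line has conditional posterior mass at most $\exp(\sqrt\Lambda-t\delta\Lambda^{2/3})=o(1)$.

Since $\sigma(\beta_1)/2\le q_\xi$, we have $\beta_1\le-\Lambda/2$ for small $\mu$. For $\eta\ge-\Lambda^{2/3}$, Lemma 1 places the ratio $h_\tau(\eta-\beta_1)/h_\tau(-\beta_1)$ between $1$ and $(1+\eta/|\beta_1|)^{-2}$. So the ratio is at most $2$ for small $\mu$, and it tends to one uniformly on compact sets. Also $F_{y_i}(\eta)\le e^{-\min(1,t\delta)|\eta|}$, and $\int F_{y_i}$ is bounded below. Therefore, uniformly in $\xi$ and $y_i$,

$$
\bar\mu_\xi(y_i)=\frac{\int\sigma F_{y_i}\,d\eta}{\int F_{y_i}\,d\eta}+o(1)=\frac{\mathrm B(ty_i+1,\,t(1-y_i))}{\mathrm B(ty_i,\,t(1-y_i))}+o(1)=y_i+o(1).
$$

*Step 4: summation.* At most $8tn\mu$ responses exceed $1/(4t)$. So the indices treated in Step 3 contribute $o(1)\,n\mu$ to

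$$
\sum_i\big(\bar\mu_\xi(y_i)-y_i\mathbf 1\{y_i>1/t\}\big)^2. \tag{11}
$$

Each term of (11) is at most one, so the same holds for the irregular indices.

It remains to count the responses in $E_\delta=(1/t-\delta,1/t+\delta)\cup(1-\delta,1)$. As $\mu\to0$, the Beta density divided by $\mu$ converges to $\phi y^{-1}(1-y)^{\phi-1}$, and the convergence is dominated away from zero. Let $\omega(\delta)$ be the integral of this limit over $E_\delta$, so that $\omega(\delta)\to0$ as $\delta\to0$. For small $\mu$, with probability tending to one, at most $2\omega(\delta)n\mu$ responses lie in $E_\delta$.

Thus (11) is at most $\{2\omega(\delta)+o(1)\}n\mu$ on $\Xi$, and at most $n$ elsewhere. Average over $\xi$ and apply Jensen's inequality. Choosing $\delta$ small, then $\mu$ small, and then letting $n\to\infty$ proves the first claim.

For the second claim, as $\mu\to0$ we have $\mu^{-1}\operatorname{Var}(y)\to1/(\phi+1)$ and

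$$
\mu^{-1}\,\mathbb E\big(y\mathbf 1\{y>1/t\}-\mu\big)^2\to\phi\int_{1/t}^1y(1-y)^{\phi-1}dy=\frac{(1-1/t)^\phi(1+\phi/t)}{\phi+1}.
$$

The claim follows from the law of large numbers, the triangle inequality in $\mathbb R^n$, and the first claim with a smaller $\epsilon$. ∎

### A.6 Proofs of the lemmas

*Lemma 1.* Bounds of this kind go back to [3]. Given $\tau$, a coefficient is a Cauchy variable with scale $\tau|Z|$, where $Z$ is standard normal. Hence

$$
h_\tau(u)=c_0\int_0^\infty\frac{\tau}{u^2+\tau^2z^2}\,ze^{-z^2/2}\,dz,\qquad c_0=\sqrt{2/\pi^3}\in(\tfrac14,\tfrac12).
$$

The monotonicity statements and the upper bound are immediate. The lower bound is Jensen's inequality, since the density $ze^{-z^2/2}$ has second moment $2$. ∎

*Lemma 2.* By adding coordinates and then marginalising, we may assume $p\ge n$. Let $\tau_0=s/(4p)$. Draw $\tau$ from its prior conditioned on $[\tau_0,2\tau_0]$, an event of prior probability at least $\tau_0/2$.

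Given $\tau$, draw the coefficients independently. If $\beta_{0,j}\ne0$, use the uniform law on the interval with centre $\beta_{0,j}$ and half-width $\sqrt{s/n}$. Otherwise use $h_\tau$ conditioned on $[-1,1]$, which has variance at most $2\tau\le s/n$.

The coordinates of $\beta-\beta_0$ are then centred and uncorrelated, with variances at most $s/n$. This gives the quadratic bound. By the chain rule and Lemma 1, the law $\rho$ of $\beta$ satisfies

$$
KL(\rho,\pi_{HS})\le\log\frac2{\tau_0}+4p\tau_0+s\log\frac{2\{(C_1+1)^2+1\}}{\tau_0\sqrt{s/n}}\le Cs\log\frac{ep}s .\qquad∎
$$

*Lemma 3.* Let $\tau_0=w^{1+\gamma/2}$ with $w$ small. Condition on $\tau\in[\tau_0,2\tau_0]$, an event of probability at least $\tau_0/2$. By Lemma 1 there is $c_R\in(0,1)$ for which the following independent events have the stated probabilities.

- We have $|\beta_1-\bar\beta_1|\le\delta$ with probability at least $c_R\delta\tau_0$.
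- For each $j\ge2$ with $\bar\beta_j\ne0$, we have $|\beta_j-\bar\beta_j|\le\gamma/3$ with probability at least $c_R\gamma\tau_0$.
- All other coordinates lie in $[-1,1]$ with probability at least $e^{-4p\tau_0}$.

Given the last event, each of those coordinates has mean absolute value at most $2\tau\{1+\log(1/\tau)\}$. This is at most $\gamma w/6$ for small $w$. By Markov's inequality, their $\ell_1$ norm is at most $\gamma wp/3$ with conditional probability at least $1/2$.

For $p\ge3/(\gamma w)$, these events together place $\beta$ in the required neighbourhood. Its mass is therefore at least

$$
\tfrac14c_R\,\delta\,\tau_0^2\,(c_R\gamma\tau_0)^{wp}\,e^{-4p\tau_0}\ \ge\ \delta\,e^{-(1+\gamma)wp\log(1/w)},
$$

where the inequality holds for $w$ small and then $p$ large. ∎

*Lemma 4.* Put $J(u)=\int_0^u\sigma'(\eta+v)\,dv\,/\,\sigma'(\eta+u)$. The function $\sigma'$ is even, decreases in the absolute value of its argument, and satisfies $|(\log\sigma')'|\le1$. There are three cases.

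- If $\eta\ge0$ or $u\ge2|\eta|$, then $\sigma'(\eta+v)\ge\sigma'(\eta+u)$ on $[0,u]$, so $J(u)\ge u$.
- If $\eta<0$ and $u\le|\eta|$, then $J(u)\ge1-e^{-u}\ge u/(1+u)\ge u/(1+|\eta|)$.
- If $\eta<0$ and $|\eta|<u<2|\eta|$, put $u'=2|\eta|-u$. Then $\sigma'(\eta+u')=\sigma'(\eta+u)$, and $\sigma'(\eta+v)$ is at least this value on $[u',u]$. By the previous case, $J(u)\ge J(u')+u-u'\ge u/(1+|\eta|)$. ∎
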